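# A Short Regret Proof for Online Adaptive Influence Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

In online adaptive influence maximization, a learner seeds an unknown social network one node at a time while watching the diffusion unfold. Huang et al. (2022) proved that their algorithm MORIMA has regret $\widetilde{\mathcal O}\big(\Delta^{-2}(1-\gamma)^{-2}(d\sqrt C/\Delta+\sqrt{dNK})\sqrt T\big)$, up to additive terms polylogarithmic in $T$. We give a short, self-contained proof for the same algorithm with the same parameters. A convexity argument replaces the Bernstein-type self-normalized theorem that the original proof imports, and the inequality $1+\operatorname{tr}X\le\det(I+X)$ bounds the total bonus. No surrogate regret or switching-error sum is needed. The resulting bound has explicit constants and no additive term.

## 1 Introduction

Influence maximization (IM) asks which users of a social network should be seeded so that a piece of content spreads as widely as possible [13]. In online IM the influence probabilities must be learned from feedback [3, 17]. In adaptive IM each seed may depend on the diffusion observed so far [8]. Huang et al. [11] combined the two settings in a discounted Markov decision process (MDP). They introduced the optimistic algorithm MORIMA, and their main theorem bounds its regret by $\widetilde{\mathcal O}(\sqrt T)$.

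Two features of MORIMA make this theorem delicate. Its confidence radius is too small for the usual sub-Gaussian bound, so a proof must use the low variance of the activations. It also plans with truncated rewards, while regret is measured with the true ones. The analysis in [11] uses eleven lemmas, and takes its main concentration estimate from Zhou, Gu and Szepesvári [18, Theorem 4.1].

We derive the theorem from five short lemmas, all proved here. The only concentration results quoted are the textbook inequalities of Ville, Hoeffding and Azuma. There are three simplifications.

- **Confidence from convexity.** The increment of the squared self-normalized noise is a convex combination of two scalar expressions, each with an immediate exponential-moment bound. This replaces the imported theorem.
- **One drift inequality for the diffusion.** It bounds both the variance and the total cost of truncation. We can therefore compare the algorithm directly with the true optimal value, without a surrogate MDP.
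- **One trace bound per epoch.** We charge the last round before each policy update its trivial cost. The squared confidence widths of all other rounds in the epoch sum to at most one. This replaces the determinant-ratio lemma, the serialized elliptical potential bound on the bonuses, and the switching-error sum.

**Related Works.** The closest work is [11], and we know of no other proof of its theorem. The model and algorithm are theirs. We also keep their plan of bounding variances by the number of active pairs, revealing activations one at a time, and comparing transition laws coordinate by coordinate. The discounted telescoping argument follows [19], determinant doubling comes from [1], and exponential drift is a classical method [9]. Sums of squared widths frozen at the start of a batch appear as a batching rule in [5].

The recursion in our concentration lemma goes back to Lai and Wei [14], and is analyzed with Freedman's inequality in [7, 18]. Using a negative square to absorb a martingale cross term is familiar from online-to-confidence conversions [2]. Chen et al. [6, Section 5] use it for sub-Gaussian self-normalized bounds. Recent variance-sensitive inequalities include [12, 15, 20]. The nearest to ours is that of Martinez-Taboada, Gonzalez and Ramdas [15], which uses Pinelis' inequality and a parameter tuned to the variance or mixed over. Substituting it into [11] would shorten the concentration step and leave the rest unchanged. We claim no new rate for that step. Our argument needs neither Pinelis' inequality nor tuning, and it accepts a random variance bound without a stopping argument.

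## 2 Problem Formulation

We recall the setting of [11].

### 2.1 Tensor Network Diffusion Process

There are $N$ users with features $x_i\in\mathbb R^{d_1}$ and $K$ contents with features $\theta_k\in\mathbb R^{d_2}$. Put $n=NK$ and $d=d_1^2d_2$. A state $s\in\{0,1\}^{N\times K}$ marks the active user-content pairs, and $|s|$ is their number. An action $a\in[N]\times[K]$ activates one pair, giving a post-action state $s_a$ with $|s_a|\le|s|+1$.

**Assumption 1 (Bernoulli cascade).** Given the past and the current $(s,a)$, the entries of the next state $s'$ are independent Bernoulli variables with means $p_{i,k}(s,a)=\sum_jA^k_{i,j}(s_a)_{j,k}$.

**Assumption 2 (Linear tensor model).** For some $\mathcal T^*\in\mathbb R^d$, we have $A^k_{i,j}=\langle\mathcal T^*,x_i\otimes x_j\otimes\theta_k\rangle$.

**Assumption 3 (Small influences).** Every $A^k_{i,j}$ is at most $C/n$.

**Assumption 4 (Decay).** For some $\Delta\in(0,1]$ and all $j,k$, we have $\sum_iA^k_{i,j}\le1-\Delta$.

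Define $\phi_{i,k}(s,a)=x_i\otimes\big(\sum_j(s_a)_{j,k}x_j\big)\otimes\theta_k$. The assumptions give

$$
p_{i,k}=\langle\mathcal T^*,\phi_{i,k}\rangle,\qquad p_{i,k}\le\frac Cn(|s|+1),\qquad\sum_{i,k}p_{i,k}\le(1-\Delta)(|s|+1).\tag{1}
$$

### 2.2 Reinforcement Learning Model

The reward is $r(s,a)=\sum_{i,k}v_{i,k}s_{i,k}$ with weights in $[0,1]$, so $0\le r(s,a)\le|s|$. The discount factor is $\gamma\in(0,1)$, and $V^*$ is the optimal discounted value. We write $Pg(s,a)=\mathbb E[g(s')\mid s,a]$, and $\mathbb E_t$ for expectation given $s_1,a_1,\dots,s_t,a_t$.

Fix a horizon $T$ and $\delta\in(0,1)$. Set $\ell_t=\log(8n^2t^2/\delta)$, so that $\ell_1>2$ and $e^{-\ell_1}\le\delta/8$.

**Initial state.** The initial state is left implicit in [11]. The proof of Lemma A.1 there uses $|s_t|\le\frac2\Delta\big(\frac2\Delta\log\frac{4t^2}\delta+1\big)$ for all $t\ge1$, which at $t=1$ is a condition on $s_1$. We adopt the weaker condition

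$$
|s_1|\le5\ell_1/\Delta^2.\tag{2}
$$

It holds, for example, when the network starts inactive. Appendix D treats the remaining initial states.

## 3 Algorithm

We restate MORIMA with the parameters and exact planning oracle of [11].

**Ridge regression.** Let $\phi^t_{i,k}=\phi_{i,k}(s_t,a_t)$, and let the constant $L$ bound the Euclidean norms of these vectors. For $\lambda>0$, set

$$
\Sigma_t=\lambda I+\sum_{\tau\le t}\sum_{i,k}\phi^\tau_{i,k}(\phi^\tau_{i,k})^\top,\qquad\widehat{\mathcal T}_t=\Sigma_{t-1}^{-1}\sum_{\tau<t}\sum_{i,k}(s_{\tau+1})_{i,k}\,\phi^\tau_{i,k}.
$$

The AM–GM inequality for the eigenvalues gives

$$
\log\det(\Sigma_t/\lambda)\le\Gamma_t:=d\log\Big(1+\frac{nL^2t}{d\lambda}\Big).\tag{3}
$$

The estimated kernel $\widehat P_t$ has independent Bernoulli coordinates. Their means $\widehat p_{i,k}$ are the numbers $\langle\widehat{\mathcal T}_t,\phi_{i,k}\rangle$, clipped to $[0,1]$ so that they are probabilities.

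**Optimistic planning.** Put

$$
\Lambda_t=\frac6{\Delta^2}\log(4nt^3),\qquad\Lambda=\Lambda_T,\qquad H=\frac\Lambda{1-\gamma},\qquad\widetilde r=\min\{r,\Lambda\}.
$$

With $\|x\|_G^2=x^\top Gx$, the radius and bonus are

$$
\beta_t=\Big(\frac{24}\Delta\sqrt{\frac{C\Gamma_t}n}+4\Big)\ell_t+\sqrt\lambda\|\mathcal T^*\|_2,\qquad b_t=2\gamma H\sum_{i,k}\min\big\{1,\ \beta_t\|\phi_{i,k}\|_{\Sigma_{t-1}^{-1}}\big\}.
$$

**Slow switching.** Round 1 is a switching time. A later round $t$ is a switching time if $\det\Sigma_{t-1}>2\det\Sigma_{\tau-1}$, where $\tau$ is the previous one. Let $\tau(t)$ be the latest switching time not exceeding $t$.

**Full algorithm.** In round $t$, MORIMA plays $a_t\in\arg\max_aQ_t(s_t,a)$, with ties broken by a fixed rule. Here $Q_t$ is the limit of truncated value iteration, that is, the unique solution of

$$
Q_t=\min\big\{H,\ \widetilde r+b_{\tau(t)}+\gamma\widehat P_{\tau(t)}V_t\big\},\qquad V_t(s)=\max_aQ_t(s,a).\tag{4}
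$$

Thus $0\le V_t\le H$, and $V_t$ changes only at switching times.

## 4 Regret Analysis

**Definition 1** ([11, 19]). Let $\pi$ be the history-dependent policy of the algorithm, and let $V_t^\pi(s_t)=\mathbb E_t\sum_{m\ge0}\gamma^mr(s_{t+m},a_{t+m})$. Then

$$
\operatorname{Regret}(T)=\sum_{t=1}^T\big(V^*(s_t)-V^\pi_t(s_t)\big).
$$

**Theorem 1.** *In the setting of Section 2, with probability at least $1-\delta$, MORIMA satisfies*

$$
\operatorname{Regret}(T)\le\frac{5\Lambda\beta_T}{(1-\gamma)^2}\sqrt{nT(1+2\Gamma_T)}.\tag{5}
$$

*In particular,*

$$
\operatorname{Regret}(T)\le\widetilde{\mathcal O}\Big(\frac1{\Delta^2(1-\gamma)^2}\big(d\sqrt C/\Delta+\sqrt{dNK}\big)\sqrt T\Big).
$$

As in [11], the notation $\widetilde{\mathcal O}$ hides logarithms and treats $\sqrt\lambda\|\mathcal T^*\|_2$ as a constant. The second bound follows from the first because $\Lambda=\widetilde{\mathcal O}(\Delta^{-2})$, $\Gamma_T=\widetilde{\mathcal O}(d)$ and $\beta_T=\widetilde{\mathcal O}(\sqrt{Cd/n}/\Delta+1)$. It is the main theorem of [11] without the additive terms. No relation between $T$ and $N$ is required.

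Appendices A and B contain the complete proof. Its outline is as follows.

**Active pairs.** The excess of $|s_t|$ over $\Lambda_t$ contracts in exponential moment. One application of Ville's inequality bounds both its maximum and its sum over time.

**Confidence region.** One observation with noise $\eta$ changes the squared self-normalized noise by $h\eta^2+(1-h)(2u\eta-u^2)$, where $h\in[0,1]$ and $u$ are known beforehand. In exponential moment, the first part costs only the variance and the second costs nothing.

**Optimism.** Adding a multiple of the excess to $V_t$ gives an approximate supersolution of the true Bellman equation, and hence an upper bound on $V^*$.

**Summation.** The value gaps satisfy a one-step recursion except in the last round of each epoch. There are $\widetilde{\mathcal O}(d)$ epochs, and in each the squared widths entering the recursion sum to at most one.

## 5 Conclusion

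The regret guarantee of MORIMA follows from two one-step exponential-moment bounds, a trace inequality and the Bellman equation. The argument leaves the algorithm unchanged and removes the additive terms from the guarantee. It does not address whether the dependence on $NK$, $\Delta$ or $1-\gamma$ is optimal.

## Appendix A. A Direct Bound for the Confidence Region

### A.1 Main Lemma

Write $z_+=\max\{z,0\}$, and put

$$
f_t(s)=(|s|-\Lambda_t)_+,\qquad\rho=1-\Delta/2,\qquad F=|s_1|+2\ell_1/\Delta.
$$

Since $\Lambda_t$ increases, $f_{t+1}\le f_t$ pointwise.

**Lemma A.1 (Confidence region).** *There is an event $\mathcal E$ of probability at least $1-\delta/4$ on which, for all $t\ge1$, inequality (7) below holds and $\|\widehat{\mathcal T}_t-\mathcal T^*\|_{\Sigma_{t-1}}\le\beta_t$.*

This rests on the following two estimates.

**Lemma A.2 (Excess of active pairs).** *For all $s,a$ and $t\ge1$,*

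$$
\mathbb E\big[e^{\Delta f_t(s')}\mid s,a\big]\le\exp\big(\Delta\rho f_t(s)+t^{-2}\big).\tag{6}
$$

*Consequently, with probability at least $1-\delta/8$,*

$$
f_t(s_t)+\frac\Delta2\sum_{\tau<t}f_\tau(s_\tau)\le F\qquad\text{for all }t\ge1.\tag{7}
$$

**Lemma A.3 (Self-normalized bound).** *Let $(\mathcal G_j)$ be a filtration. Let $\phi_j\in\mathbb R^d$ be $\mathcal G_{j-1}$-measurable, let $y_j\in\{0,1\}$ be $\mathcal G_j$-measurable, and put $p_j=\mathbb E[y_j\mid\mathcal G_{j-1}]$. Define*

$$
S_m=\sum_{j\le m}(y_j-p_j)\phi_j,\qquad G_m=\lambda I+\sum_{j\le m}\phi_j\phi_j^\top.
$$

*For every $\ell>0$, with probability at least $1-e^{-\ell}$,*

$$
\|S_m\|^2_{G_m^{-1}}\le2\Big(\max_{j\le m}p_j\Big)\log\det(G_m/\lambda)+\ell\qquad\text{for all }m\ge1.
$$

*Proof of Lemma A.1.* Reveal the $n$ entries of each new state one at a time. By Assumption 1, this does not change their conditional means. So Lemma A.3 applies with $\ell=\ell_1$. Let $\mathcal E$ be the intersection of its event with (7).

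We have $\Lambda_t\le9\ell_t/\Delta^2$, and (2) gives $F\le7\ell_t/\Delta^2$. On $\mathcal E$, every $\tau\le t$ therefore satisfies

$$
|s_\tau|+1\le\Lambda_t+F+1\le18\ell_t/\Delta^2.
$$

By (1), the first $m=n(t-1)$ conditional means are at most $18C\ell_t/(n\Delta^2)$. For this $m$ we have $G_m=\Sigma_{t-1}$ and $\widehat{\mathcal T}_t-\mathcal T^*=G_m^{-1}(S_m-\lambda\mathcal T^*)$. Using (3) and $G_m\succeq\lambda I$, we obtain

$$
\|\widehat{\mathcal T}_t-\mathcal T^*\|_{\Sigma_{t-1}}\le\frac6\Delta\sqrt{\frac{C\Gamma_t\ell_t}n}+\sqrt{\ell_1}+\sqrt\lambda\|\mathcal T^*\|_2\le\beta_t.\qquad\square
$$

### A.2 Deferred proofs

*Proof of Lemma A.2.* Comparing power series gives $e^\Delta-1\le\Delta/\rho$, and clearly $1-\Delta\le\rho^2$. By independence and (1),

$$
\mathbb E\big[e^{\Delta|s'|}\mid s,a\big]=\prod_{i,k}\big(1+(e^\Delta-1)p_{i,k}\big)\le e^{\Delta\rho(|s|+1)}\le e^{1+\Delta\rho|s|}.
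$$

Now use $e^{z_+}\le1+e^z$ and $|s|\le\Lambda_t+f_t(s)$:

$$
\mathbb E\big[e^{\Delta f_t(s')}\mid s,a\big]\le1+e^{1-\Delta^2\Lambda_t/2}\,e^{\Delta\rho f_t(s)}\le(1+t^{-2})\,e^{\Delta\rho f_t(s)}.
$$

The last step holds because $e^{1-\Delta^2\Lambda_t/2}=e(4nt^3)^{-3}\le t^{-2}$. This proves (6).

By (6) and $f_{\tau+1}\le f_\tau$, the variables

$$
X_\tau=\Delta f_{\tau+1}(s_{\tau+1})-\Delta\rho f_\tau(s_\tau)-(\tau+1)^{-2}
$$

satisfy $\mathbb E_\tau e^{X_\tau}\le1$. By Ville's inequality (Lemma C.1), with probability at least $1-\delta/8$ we have $\sum_{\tau<t}X_\tau\le\ell_1$ for all $t$. Since $\sum_{\tau\ge1}(\tau+1)^{-2}<1$, rearranging gives

$$
f_t(s_t)-f_1(s_1)+(1-\rho)\sum_{\tau<t}f_\tau(s_\tau)\le\frac{\ell_1+1}\Delta,
$$

which implies (7). $\square$

*Proof of Lemma A.3.* Let $Z_j=\|S_j\|^2_{G_j^{-1}}$, so $Z_0=0$. For a fixed $j$, write

$$
\eta=y_j-p_j,\qquad u=\phi_j^\top G_{j-1}^{-1}S_{j-1},\qquad w=\phi_j^\top G_{j-1}^{-1}\phi_j,\qquad h_j=\frac w{1+w}.
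$$

The last three quantities are $\mathcal G_{j-1}$-measurable. The Sherman–Morrison formula $G_j^{-1}=G_{j-1}^{-1}-G_{j-1}^{-1}\phi_j\phi_j^\top G_{j-1}^{-1}/(1+w)$ gives

$$
Z_j-Z_{j-1}=2u\eta+w\eta^2-\frac{(u+w\eta)^2}{1+w}=h_j\,\eta^2+(1-h_j)(2u\eta-u^2).
$$

Condition on $\mathcal G_{j-1}$. Since $e^z\le1+2z$ on $[0,1]$ and $\mathbb E\eta^2\le p_j$, we have $\mathbb Ee^{\eta^2}\le1+2p_j$. Hoeffding's lemma (Lemma C.2(a)) gives $\mathbb Ee^{2u\eta-u^2}\le e^{-u^2/2}\le1$. By convexity of the exponential,

$$
\mathbb E\big[e^{Z_j-Z_{j-1}}\mid\mathcal G_{j-1}\big]\le h_j(1+2p_j)+(1-h_j)\le e^{2p_jh_j}.
$$

By Ville's inequality, with probability at least $1-e^{-\ell}$ we have $Z_m\le2\sum_{j\le m}p_jh_j+\ell$ for all $m$. Finally, $h_j\le\log(1+w)=\log(\det G_j/\det G_{j-1})$, so $\sum_{j\le m}h_j\le\log\det(G_m/\lambda)$. $\square$

## Appendix B. Proof of Theorem 1

**Additional Notation.** The switching times cut $\{1,\dots,T\}$ into $M$ intervals, called epochs, each beginning with a switching time. Let $\mathcal I$ be the set of rounds that are not last in their epoch. If $t\in\mathcal I$, then $t<T$ and $V_{t+1}=V_t$. Put $W=\beta_T\sqrt{nTM}$.

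**Key Lemmas.**

**Lemma B.1 (Optimism).** *On $\mathcal E$, the following hold pointwise for every $t$:*

$$
\widetilde r+\gamma PV_t\ \le\ Q_t\ \le\ \widetilde r+\gamma PV_t+2b_{\tau(t)},\tag{8}
$$

$$
V^*\le V_t+\frac{f_T}{1-\gamma}+\frac1{\Delta T^2(1-\gamma)^2}.\tag{9}
$$

**Lemma B.2 (Epochs).** *On every trajectory, $M\le1+2\Gamma_T$ and $\sum_{t\in\mathcal I}b_{\tau(t)}(s_t,a_t)\le2HW$.*

*Proof of Theorem 1.* Let $D_t=\big(V_t(s_t)-V^\pi_t(s_t)\big)_+$. Rewards are nonnegative, so $0\le D_t\le H$ on every trajectory. By the Azuma–Hoeffding inequality (Lemma C.2(b)), with probability at least $1-\delta/8$,

$$
\sum_{t<T}\mathbb E_tD_{t+1}\le\sum_{t\le T}D_t+H\sqrt{2T\ell_1}.\tag{10}
$$

From now on, assume that (10) and $\mathcal E$ both hold. This has probability at least $1-\delta$.

For $t\in\mathcal I$, the greedy choice of $a_t$ and (8) give

$$
V_t(s_t)\le r(s_t,a_t)+\gamma\mathbb E_tV_{t+1}(s_{t+1})+2b_{\tau(t)}(s_t,a_t).
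$$

Subtract $V^\pi_t(s_t)=r(s_t,a_t)+\gamma\mathbb E_tV^\pi_{t+1}(s_{t+1})$ and take positive parts:

$$
D_t\le2b_{\tau(t)}(s_t,a_t)+\gamma\mathbb E_tD_{t+1}.
$$

In the other $M$ rounds, use $D_t\le H$. Summing and applying Lemma B.2 and (10), we get

$$
(1-\gamma)\sum_{t\le T}D_t\le H\big(4W+M+\sqrt{2T\ell_1}\big).
$$

By (7) at time $T+1$, we also have $\sum_{t\le T}f_T(s_t)\le\sum_{t\le T}f_t(s_t)\le2F/\Delta$. Hence (9) gives

$$
\operatorname{Regret}(T)\le\frac\Lambda{(1-\gamma)^2}\Big(4W+M+\sqrt{2T\ell_1}+\frac{2F+1}{\Delta\Lambda}\Big).
$$

It remains to absorb the last three terms. Each is at most $\ell_1\sqrt{nTM}\le W/4$. For the first two, use $M\le T$ and $\ell_1>2$. For the third, note that $\Lambda\ge8/\Delta^2$, and that (2) and $|s_1|\le n$ give $\Delta|s_1|\le\sqrt{5n\ell_1}$. Thus

$$
\frac{2F+1}{\Delta\Lambda}\le\frac{2\sqrt{5n\ell_1}+4\ell_1+1}8\le\ell_1\sqrt n.
$$

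The bracket is therefore at most $5W$, and $M\le1+2\Gamma_T$ yields (5). $\square$

### B.1 Deferred proofs

*Proof of Lemma B.1.* Write $\tau=\tau(t)$. Lemma A.1 and Cauchy–Schwarz give

$$
|p_{i,k}-\widehat p_{i,k}|\le\min\big\{1,\ \beta_\tau\|\phi_{i,k}\|_{\Sigma_{\tau-1}^{-1}}\big\},
$$

since clipping can only reduce the error. Sample from $P$ and $\widehat P_\tau$ using one shared uniform variable per coordinate. The two samples differ with probability at most $\sum_{i,k}|p_{i,k}-\widehat p_{i,k}|$. As $0\le V_t\le H$, it follows that $\gamma|PV_t-\widehat P_\tau V_t|\le b_\tau$.

So the second argument of the minimum in (4) lies between the two bounds in (8). Taking the minimum with $H$ preserves both, because $\widetilde r+\gamma PV_t\le\Lambda+\gamma H=H$. This proves (8).

For (9), put $\varepsilon=1/(\Delta T^2)$ and $U=V_t+f_T/(1-\gamma)$. Jensen's inequality applied to (6) gives $Pf_T\le f_T+\varepsilon$. Also $r\le\widetilde r+f_T$. By the lower bound in (8), at every state and for every action,

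$$
r+\gamma PU\le V_t+f_T+\frac{\gamma(f_T+\varepsilon)}{1-\gamma}\le U+\frac\varepsilon{1-\gamma}.
$$

Iterating this along an optimal policy gives $V^*\le U+\varepsilon/(1-\gamma)^2$, which is (9). $\square$

*Proof of Lemma B.2.* The determinant more than doubles between consecutive switching times. By (3), $2^{M-1}\le e^{\Gamma_T}$, so $M\le1+2\Gamma_T$.

Consider an epoch $\{\tau,\dots,\tau'\}$. Either $\tau'=\tau$ or $\tau'$ is not a switching time, so $\det\Sigma_{\tau'-1}\le2\det\Sigma_{\tau-1}$. The matrix

$$
X=\Sigma_{\tau-1}^{-1/2}(\Sigma_{\tau'-1}-\Sigma_{\tau-1})\Sigma_{\tau-1}^{-1/2}
$$

is positive semidefinite. Expanding $\det(I+X)$ in the eigenvalues of $X$ gives

$$
\sum_{t=\tau}^{\tau'-1}\sum_{i,k}\|\phi^t_{i,k}\|^2_{\Sigma_{\tau-1}^{-1}}=\operatorname{tr}X\le\det(I+X)-1\le1.
$$

Sum over the $M$ epochs and apply Cauchy–Schwarz to the at most $nT$ terms:

$$
\sum_{t\in\mathcal I}b_{\tau(t)}(s_t,a_t)\le2H\beta_T\sum_{t\in\mathcal I}\sum_{i,k}\|\phi^t_{i,k}\|_{\Sigma_{\tau(t)-1}^{-1}}\le2H\beta_T\sqrt{nTM}.\qquad\square
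$$

## Appendix C. Auxiliary Lemmas

These are the classical inequalities used above. In both lemmas, $\ell>0$.

**Lemma C.1 (Ville [16]).** *Let $(X_j)$ be adapted to $(\mathcal G_j)$, with $\mathbb E[e^{X_j}\mid\mathcal G_{j-1}]\le1$. With probability at least $1-e^{-\ell}$, we have $\sum_{j\le m}X_j\le\ell$ for all $m$.*

**Lemma C.2 (Hoeffding [10], Azuma [4]).**

*(a) If $\eta$ has mean zero and takes values in an interval of length one, then $\mathbb Ee^{z\eta}\le e^{z^2/8}$ for all real $z$.*

*(b) If $\xi_1,\dots,\xi_m$ are martingale differences with $|\xi_j|\le H$, then $\sum_j\xi_j\le H\sqrt{2m\ell}$ with probability at least $1-e^{-\ell}$.*

## Appendix D. Extension to Arbitrary Initial States

The argument of [11] does not cover initial states that violate (2), and Theorem 1 does not use this appendix. For completeness, we show that the statement printed in [11], whose additive terms are unspecified, holds for those states too. The additive constant below is independent of $T$ but very large, so the extension is of formal interest only.

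**Proposition D.1.** *Let $B$ be the right side of (5). Under Assumptions 1–4 and for any $s_1$, with probability at least $1-\delta$,*

$$
\operatorname{Regret}(T)\le B\log T+\frac{ne^{n^2}}{1-\gamma}.
$$

*Proof.* Each round contributes at most $n/(1-\gamma)$, so we may assume $\log T\ge n^2$. Then $\Lambda\ge n^2$, which gives $\widetilde r=r$ and $V^*\le n/(1-\gamma)\le H/\sqrt n$.

By (1), every activation probability is at most $2C$. Using this bound in Lemma A.3 gives $\|\widehat{\mathcal T}_t-\mathcal T^*\|_{\Sigma_{t-1}}\le\sqrt n\,\beta_t$ for all $t$, with probability at least $1-\delta/8$. On this event, the coupling from Lemma B.1 shows that every $V\ge0$ satisfies

$$
\gamma|PV-\widehat P_\tau V|\le\sqrt n\,b_\tau\,\frac{\max V}H.
$$

Take $\tau=\tau(t)$ and $V=V^*$. Then $Q^*=r+\gamma PV^*$ satisfies $Q^*\le\min\{H,\ r+b_\tau+\gamma\widehat P_\tau V^*\}$. Iterating the monotone contraction in (4) gives $V^*\le V_t$, which replaces (9).

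Taking $V=V_t$ gives the upper bound in (8) with $2\sqrt n\,b_\tau$ in place of $2b_\tau$. When (10) also holds, the summation in the proof of Theorem 1 yields $\operatorname{Regret}(T)\le\sum_{t\le T}D_t\le\sqrt n\,B\le B\log T$. $\square$
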